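# Coherent states minimize the information entropy of large spins and of many bosons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information entropy of a quantum state is the Shannon entropy of a measurement, averaged over the settings of the apparatus. We consider a spin measured along a random axis and, more generally, $n$ bosons counted in a random basis of $N$ modes. For fixed $N$ and all $n$ above a threshold, which we do not compute, we prove that the coherent states are the exact and only minimizers, with a stability bound. In that range a mixture exceeds the minimum by at least its subentropy. For all $n$ and $N$, the excess of a pure state over the coherent value is at most its excess Wehrl entropy. Above the threshold the new uncertainty relation therefore strengthens the Lieb–Solovej entropy bound. For the remaining spins it holds to within $0.3$.

---

How predictable can a quantum system be made, if it must be prepared before the setting of the apparatus is chosen? Stotland, Pomeransky, Bachmat and Cohen [1] quantify this by averaging the Shannon entropy of the outcome over all bases. In dimension $D$ the average is $\sum_{r=2}^D 1/r+S_F[\rho]$. The first term is their minimum uncertainty entropy, common to all pure states. The second is the subentropy of [2]. Its subadditivity, conjectured in [1], has recently been proved [3].

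For a spin $1/2$, a basis is the same thing as an orientation of a Stern–Gerlach magnet. For a larger spin, turning the magnet reaches only a two-parameter family of bases. Pure states are then inequivalent, and finding the minimum uncertainty entropy becomes a nonlinear variational problem. The same happens when bosons are counted behind a random interferometer.

For position and momentum the sharp entropic relation is due to Beckner and to Białynicki-Birula and Mycielski [4]. For spin, coherent states minimize the direction-averaged variance [5]. Entropic bounds for two or three fixed axes are known asymptotically [5] and for small spins, where the minimizers need not be coherent [5,6]. Coherent states also minimize the Wehrl entropy [7], stably [8]; an extension by Zhang to all compact semisimple groups is reported in [9]. But the Wehrl entropy involves only the top Stern–Gerlach outcome, whose amplitude is holomorphic in the direction. We know of no determination of the minimum when all outcomes and all directions are included.

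In this Letter we determine that minimum exactly for all sufficiently large spins and boson numbers, and relate it to the Wehrl entropy.

Let $\mathcal H_n$ be the space of $n$ bosons in $N=d+1\ge2$ modes, of dimension $D=\binom{n+d}{d}$. Its occupation basis is $|k\rangle=|k_0,\dots,k_d\rangle$. A matrix $U\in U(N)$ acts on all the particles, and an overline denotes the Haar average over $U$. Define

$$
S[\rho]=-\overline{\sum_k p_k\ln p_k},\qquad p_k=\langle k|U\rho U^\dagger|k\rangle . \tag{1}
$$

The case $n=1$ is that of [1]. The case $N=2$ is a spin $j=n/2$ measured along a random axis. The coherent states are the condensates $z^{\otimes n}$, with $z\in\mathbb C^N$ a unit vector. Their entropy is (see appendix)

$$
S_0(n,N)=n\sum_{r=2}^N\frac1r-\frac1D\sum_k\ln\frac{n!}{k_0!\cdots k_d!}. \tag{2}
$$

For a unit vector $\psi$ put $\varepsilon[\psi]=1-\max_z|\langle z^{\otimes n}|\psi\rangle|^2$.

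Our main result is the following. *For every $N\ge2$ there are $n_0$ and $c>0$ such that, for all $n\ge n_0$, every state obeys*

$$
S[\rho]\ \ge\ S_0(n,N)+S_F[\rho], \tag{3}
$$

*with equality exactly for pure coherent states, and every pure state obeys*

$$
S[\psi]\ \ge\ S_0(n,N)+c\,\varepsilon[\psi]. \tag{4}
$$

There is no error term. Consequently, for these $n$, the largest mutual information between a preparation and the record $(U,k)$ is $\ln D-S_0(n,N)$. It is attained by uniformly distributed coherent states.

Three further results hold for pure states with *no restriction on $n$*. The first compares $S$ with the Wehrl entropy $S_W[\psi]=-D\,\overline{p\ln p}$, where $p=|\langle z^{\otimes n}|U\psi\rangle|^2$:

$$
S[\psi]-S_0(n,N)\ \le\ S_W[\psi]-S_W[z^{\otimes n}]. \tag{5}
$$

Thus Eq. (3) implies the Wehrl entropy bound of [7] wherever it holds. The second is a sharp bound on the collision probability, attained by coherent states:

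$$
\overline{\sum_k p_k^2}\ \le\ \tau_0=\frac{n!}{(1+d/2)_n}. \tag{6}
$$

Here $(x)_n$ is the rising factorial. For inputs with at most one boson per mode the left side was evaluated in [10]. The third is local optimality, in a neighbourhood whose size $\varepsilon_0>0$ depends only on $N$:

$$
S[\psi]\ \ge\ S_0(n,N)+\tfrac12\varepsilon[\psi]\qquad\text{if }\ \varepsilon[\psi]\le\varepsilon_0. \tag{7}
$$

We begin by reducing Eq. (3) to pure states, using the Gaussian ensemble behind [2]. Let $\chi=\sqrt\rho\,g$, where $g$ is a standard complex Gaussian vector. A complex Gaussian amplitude $a$ of variance $p$ satisfies $\mathbb E\,|a|^2\ln|a|^2=p\ln p+(1-\gamma)p$, with $\gamma$ Euler's constant. Hence

$$
S[\rho]=\mathbb E\big\{\|\chi\|^2\,S[\chi/\|\chi\|]\big\}+\big(1-\gamma-\mathbb E\,\|\chi\|^2\ln\|\chi\|^2\big). \tag{8}
$$

The same calculation applies to the average over all bases, and identifies the last bracket as $S_F[\rho]$. So Eq. (4) implies Eq. (3). Equality requires every vector in the range of $\rho$ to be proportional to a coherent one. For $n\ge2$ this forces rank one.

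The proof of Eq. (4) has three steps. We solve the problem at $n=\infty$, show that near-minimizers converge to its solutions, and remove the remaining error by Eq. (7). This combination of compactness and local analysis follows the pattern of [11].

To compare different $n$ we use the Holstein–Primakoff identification. Let $\mathcal F$ be the Fock space of modes $1,\dots,d$, with number operator $M$ and vacuum $\Omega$. Omitting $k_0$ identifies $\mathcal H_n$ with the range of the projector $\Pi_n$ on $M\le n$. The condensate in mode $0$ becomes $\Omega$.

Put $t_a=|U_{a0}|^2$. Given $y\in\mathbb R^d$, let $k_a$ be the integer nearest to $nt_a+\sqrt n\,y_a$ for $a\ge1$, and let $k_0=n-\sum_{a\ge1}k_a$. Define

$$
(\Phi_n\chi)(U,y)=n^{d/4}\,e^{-i\arg\langle k|U\Omega\rangle}\,\langle k|U\Pi_n\chi\rangle,
$$

with value zero if some $k_a<0$. Unmarked integrals will be over $U(N)\times\mathbb R^d$, with Haar and Lebesgue measure. The map $\Phi_n$ is isometric on $\mathcal H_n$, and

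$$
S[\psi]=\tfrac d2\ln n-\mathcal E_n(\psi),\qquad 
\mathcal E_n(\psi)=\int|\Phi_n\psi|^2\ln|\Phi_n\psi|^2 .
$$

We write $C_n=\mathcal E_n(\Omega)$. The task is to maximize $\mathcal E_n$.

The limiting measurement is a homodyne measurement in a random frame. Represent $\mathcal F$ by wavefunctions of the quadratures $x_b=a_b+a_b^\dagger$, with conjugates $p_b=i(a_b^\dagger-a_b)$. Then

$$
(\Phi_\infty\chi)(U,y)=\sqrt\kappa\,(\hat V\chi)(x),\qquad \kappa=(t_0\cdots t_d)^{-1/2}. \tag{9}
$$

Here $x$ is linear in $y$, with $dx=\kappa\,dy$. The matrix $V=V(U)\in U(d)$ is Haar distributed and independent of $t$, and $\hat V$ is its action on $\mathcal F$. We define $\mathcal E_\infty$ and $C_\infty$ as for finite $n$. The appendix derives Eq. (9) and the following four properties.

1. For every $\chi$, $\Phi_n\chi\to\Phi_\infty\chi$ in $L^2$. For $\chi=\Omega$ the convergence also holds almost everywhere.

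2. There are a constant $B$ and a sequence $c_m\to0$, depending only on $N$, such that for all $n\le\infty$
$$
\int|\Phi_n\chi|^4\le B\|\chi\|^4,\qquad \int|\Phi_n\Omega|^2|\Phi_n\chi|^2\le B\langle\chi|c_M|\chi\rangle .
$$

3. Let $\psi_n\in\mathcal H_n$ be unit vectors, with $n\to\infty$ along some sequence and $\liminf\int|\Phi_n\psi_n|^4>0$. Then, for suitable $U_n$, a subsequence of $U_n\psi_n$ has a nonzero weak limit in $\mathcal F$.

4. If $\chi$ is a unit vector with $M\chi=m\chi$, and $m\le n\le\infty$, then $\int|\Phi_n\chi|^2\ln|\Phi_n\Omega|^2=C_n-m$. Moreover $\liminf C_n\ge C_\infty$.

One consequence will be used twice. Suppose that $\chi_i\rightharpoonup0$, and that $n_i\to\infty$ or $n_i=\infty$. The operator $c_M$ is compact and $\Phi_\infty\Omega>0$. Properties 1 and 2 therefore show that $\Phi_{n_i}\chi_i\to0$ locally in measure. The sequence is bounded in $L^2\cap L^4$, so

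$$
|\Phi_{n_i}\chi_i|^2\rightharpoonup0\ \text{ in }L^2,\qquad |\Phi_{n_i}\chi_i|\rightharpoonup0\ \text{ in }L^3 . \tag{10}
$$

The *first step* is to show that every unit vector $\phi\in\mathcal F$ satisfies

$$
\mathcal E_\infty(\phi)\le C_\infty,\qquad\text{with equality only if }\ \phi\propto e^{\zeta\cdot a^\dagger}\Omega\ \text{ for some }\zeta\in\mathbb C^d. \tag{11}
$$

Let $h$ denote differential entropy. The inequality of [4] states that any normalized wavefunction obeys

$$
h(x)+h(p)\ge d\ln(2\pi e) \tag{12}
$$

whenever the left side is defined. The vacuum gives equality. By Eq. (9), $\mathcal E_\infty(\phi)=\overline{\ln\kappa}-\overline{h(x)}$, with $h(x)$ evaluated in $\hat V\phi$. Property 2 makes the negative part of $h(x)$ integrable over $V$. Replacing $V$ by $-iV$ turns $x$ into $p$, so averaging Eq. (12) gives the inequality in Eq. (11).

The equality cases of Eq. (12) are studied in [12]. We give a direct argument, because our $\phi$ will be a weak limit about which no regularity is known. Assume that $\mathcal E_\infty(\phi)=C_\infty$.

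We first show that $\phi$ has finite second moments. Let $Y$ be one of the quadratures, and put

$$
\phi_c=\cos(\epsilon Y)\phi,\qquad \phi_s=\sin(\epsilon Y)\phi,\qquad q=|\Phi_\infty\phi_c|^2+|\Phi_\infty\phi_s|^2 .
$$

A displacement only translates the homodyne distributions, so both vectors $\phi_c\pm i\phi_s$ are maximizers. Their densities have the form $q\pm u$, with $u^2\le4q|\Phi_\infty\phi_s|^2$. Using $\ln x\le x-1$ we obtain

$$
C_\infty\le\int q\ln q+4\|\phi_s\|^2 .
$$

Gibbs' inequality and the bound just proved give $\int|\Phi_\infty\phi_c|^2\ln q\le\|\phi_c\|^2C_\infty$. Subtract this, set $\chi_\epsilon=\phi_s/\|\phi_s\|$, and apply Jensen's inequality:

$$
\int|\Phi_\infty\chi_\epsilon|^2\,q\ \ge\ e^{C_\infty-4}. \tag{13}
$$

Suppose that $\phi$ is outside the domain of $Y$. Then $\|\phi_s\|/\epsilon\to\infty$ as $\epsilon\to0$, by Fatou's lemma. For $\chi$ in that domain, $|\langle\chi|\phi_s\rangle|\le\epsilon\|Y\chi\|$. Hence $\chi_\epsilon\rightharpoonup0$. Also $q\to|\Phi_\infty\phi|^2$ in $L^2$, by property 2. Now Eq. (10) contradicts Eq. (13), so the second moments are finite.

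Next we use a version of the doubling argument of [13]. For almost every $V$, the state $\chi=\hat V\phi$ saturates Eq. (12). Mix it with the vacuum:

$$
\Psi(x',x'')=\chi\Big(\frac{x'+x''}{\sqrt2}\Big)\,\Omega\Big(\frac{x'-x''}{\sqrt2}\Big).
$$

Then $h(x',x'')+h(p',p'')=2d\ln(2\pi e)$. The joint density of $x'$ and $p''$ is the Husimi density of $\chi$. It is proportional to $|F(\zeta)|^2e^{-|\zeta|^2}$, where $\zeta=(x'-ip'')/\sqrt2$ and $F$ is the entire Bargmann function of $\chi$. This density is bounded and all second moments are finite, so the entropies below are finite.

Apply Eq. (12) to the conditional wavefunctions at fixed $x'$, and at fixed $p''$:

$$
h(x''|x')+h(p''|x')\ge d\ln(2\pi e),\qquad h(p'|p'')+h(x'|p'')\ge d\ln(2\pi e).
$$

Their sum reads $h(x',p'')\ge h(x')+h(p'')$. Thus $\mathrm{Re}\,\zeta$ and $\mathrm{Im}\,\zeta$ are independent. On the connected set $F\ne0$, the mixed derivatives of $\ln|F|^2$ with respect to these variables vanish. The holomorphic matrix $\partial_a\partial_b\ln F$ is therefore real, and hence constant. Replacing $V$ by $e^{i\vartheta}V$ multiplies it by $e^{2i\vartheta}$. For almost every $V$ it stays real for almost every $\vartheta$, so it is zero. Thus $F$ is the exponential of an affine function, which completes Eq. (11).

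The *second step* is to show that, for unit vectors $\psi_n\in\mathcal H_n$ and $n\to\infty$ along any sequence,

$$
\liminf\mathcal E_n(\psi_n)\ge C_\infty\quad\Longrightarrow\quad\varepsilon[\psi_n]\to0. \tag{14}
$$

We must exclude states that spread out or split into distant pieces. Since the entropy is not continuous in $L^2$, we introduce a cutoff $\delta>0$:

$$
\mathcal E_n^\delta(\psi)=\int|\Phi_n\psi|^2\ln\big(|\Phi_n\psi|^2+\delta\big).
$$

This decreases to $\mathcal E_n$ as $\delta\downarrow0$, and for finite $n$ it is $U(N)$ invariant. The function $G(a)=|a|^2\ln(1+|a|^2/\delta)$ has gradient bounded by a constant times $|a|^2$. Therefore, for some $K$ depending on $\delta$,

$$
\begin{aligned}
|G(a)-G(b)|&\le K|a-b|\,(|a|^2+|b|^2),\\
|G(a+b)-G(a)-G(b)|&\le K\,(|a|^2|b|+|a||b|^2).
\end{aligned} \tag{15}
$$

The first line makes the cutoff functional uniformly continuous in $L^2$ on bounded subsets of $L^2\cap L^4$.

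Let $\mu_\delta=\limsup_n\max\mathcal E_n^\delta$, the maximum being over unit vectors of $\mathcal H_n$, and let $\mu=\lim_{\delta\downarrow0}\mu_\delta$. Testing with $\Omega$ gives $\mu\ge C_\infty$. Jensen's inequality gives

$$
\mathcal E_n^\delta(\psi)\le\ln\Big(\int|\Phi_n\psi|^4+\delta\Big), \tag{16}
$$

so $\mu$ is finite. Call a sequence of unit vectors, with $n\to\infty$, *maximizing* if $\liminf\mathcal E_n^\delta(\psi_n)\ge\mu$ for every $\delta>0$. Such sequences exist, by a diagonal choice and monotonicity in $\delta$.

By Eq. (16), property 3 applies to any maximizing sequence. After rotating and taking a subsequence, $\psi_n\rightharpoonup\sqrt\theta\,\phi$ with $\|\phi\|=1$ and $0<\theta\le1$. The remainder $r_n=\psi_n-\sqrt\theta\,\Pi_n\phi$ tends weakly to zero, and $\|r_n\|^2\to1-\theta$. The functions $\Phi_n\phi$ converge in $L^2$ and in $L^3$. Equations (10) and (15) then give a splitting of Brezis–Lieb type [11]:

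$$
\mathcal E_n^\delta(\psi_n)=\mathcal E_\infty^\delta(\sqrt\theta\,\phi)+\mathcal E_n^\delta(r_n)+o(1).
$$

For a unit vector $\chi$ we have $\mathcal E^\delta(\sqrt\theta\chi)=\theta\,\mathcal E^{\delta/\theta}(\chi)+\theta\ln\theta$. Apply this scaling to both terms, let $n\to\infty$, and then let $\delta\downarrow0$. The result is

$$
\mu\ \le\ \theta\,\mathcal E_\infty(\phi)+(1-\theta)\mu+\theta\ln\theta+(1-\theta)\ln(1-\theta).
$$

But $\mathcal E_\infty(\phi)\le C_\infty\le\mu$. Hence $\theta=1$ and $\mathcal E_\infty(\phi)=C_\infty=\mu$. The convergence is strong, and Eq. (11) gives $\phi\propto e^{\zeta\cdot a^\dagger}\Omega$. This vector is the norm limit of the condensates $(1,\zeta/\sqrt n)^{\otimes n}$, so $\varepsilon[\psi_n]\to0$ along the subsequence. Finally, since $\mu=C_\infty$, every subsequence of the sequence in Eq. (14) is maximizing. This proves Eq. (14). It also shows that $C_n\to C_\infty$.

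The *third step* is Eq. (7). Rotate $\psi$ so that its closest coherent state is $\Omega$. Stationarity of the overlap removes the component with $M=1$. Up to a phase,

$$
\psi=\frac{\Omega+\sqrt s\,\eta}{\sqrt{1+s}},\qquad \varepsilon[\psi]=\frac{s}{1+s},
$$

where $\eta$ is a unit vector with $2\le M\le n$. (For $n=1$ there is nothing to prove.) Write $f_0=\Phi_n\Omega\ge0$, $f=\Phi_n\eta$, and $w=\sqrt s\,f/f_0$. Almost everywhere, $f$ vanishes where $f_0$ does.

For any complex $w$,

$$
|1+w|^2\ln|1+w|^2\le \mathrm{Re}\,(2w+w^2)+|w|^2\big(2+\omega(|w|)\big), \tag{17}
$$

where $\omega(x)=2\ln(1+x)+2\min(1,x)$. To see this, set $u=1+tw$. The second $t$-derivative of $|u|^2\ln|u|^2$ is $2|w|^2(\ln|u|^2+2)+2\,\mathrm{Re}(w^2\bar u/u)$. For $0\le t\le1$ we have $|\bar u/u-1|\le2\min(1,|w|)$, and Taylor's formula gives Eq. (17).

The substitution $U\to U(1\oplus V')$, with $V'\in U(d)$, preserves $f_0$ and replaces $\eta$ by $\hat V'\eta$. Taking $V'=e^{i\vartheta}$ and averaging over $\vartheta$, we see that $f_0f$, $f_0f\ln f_0$ and $f^2$ all have zero integral. Equation (17) and $(1+s)\ln(1+s)\ge s$ then yield

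$$
(1+s)\,\mathcal E_n(\psi)\le C_n+s+sI,\qquad I=\int|f|^2\ln\big(f_0^2e^{\omega(|w|)}\big).
$$

It remains to show that $I\le C_n-3/2$ for small $s$, uniformly in $n$ and $\eta$.

There is an absolute constant $A$ with $e^{\omega(x)}\le e^{1/8}(1+Ax^2)$. Thus, for any $\delta>0$,

$$
\ln\big(f_0^2e^{\omega(|w|)}\big)\le\tfrac18+\ln(f_0^2+\delta)+As|f|^2/\delta .
$$

By $U(d)$ symmetry and Schur's lemma, the quadratic form $\chi\mapsto\int|\Phi_n\chi|^2\ln(f_0^2+\delta)$ is a function of $M$. Call its eigenvalues $l_{n,m}(\delta)$, and allow $n=\infty$. Property 2 gives

$$
I\le\tfrac18+\max_{2\le m\le n}l_{n,m}(\delta)+ABs/\delta. \tag{18}
$$

We claim that a single $\delta$ gives $l_{n,m}(\delta)\le C_n-7/4$ for all $2\le m\le n$. By Jensen's inequality, $l_{n,m}(\delta)\le\ln(Bc_m+\delta)$. Since the $C_n$ are bounded below, this settles all $m$ above some $m_0$ once $\delta$ is small.

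For $2\le m\le m_0$, property 4 gives $l_{n,m}(\delta)\downarrow C_n-m$ as $\delta\downarrow0$. Choose $\delta$ so that the claim holds strictly at $n=\infty$. It then holds for all large $n$, because $C_n\to C_\infty$ and $l_{n,m}(\delta)\to l_{\infty,m}(\delta)$. Indeed, $\ln(1+f_0^2/\delta)$ converges strongly in $L^2$, while $|\Phi_n\chi|^2$ converges weakly. A further decrease of $\delta$ covers the finitely many remaining $n$.

For $s\le\delta/(8AB)$, Eq. (18) now gives $I\le C_n-3/2$. This proves Eq. (7).

The main result follows. By Eq. (14) and $C_n\to C_\infty$, there are $n_0\ge2$ and $c'>0$ such that $S[\psi]-S_0(n,N)\ge c'$ whenever $n\ge n_0$ and $\varepsilon[\psi]>\varepsilon_0$. Together with Eq. (7), this gives Eq. (4) with $c=\min(c',1/2)$.

We turn to the comparison with the Wehrl entropy, for arbitrary $n$. For a unit vector $\phi\in\mathcal H_n$ and any $\psi\in\mathcal H_n$ define

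$$
f=\langle\phi|U\psi\rangle,\qquad u_\phi(\psi)=D\,\overline{|f|^2\ln|f|^2},\qquad \nu(\psi)=\|\psi\|^2=D\,\overline{|f|^2}.
$$

On unit vectors, $S=-D^{-1}\sum_ku_{|k\rangle}$ and $S_W=-u_\Omega$. So Eq. (5) follows by averaging over $\phi=|k\rangle$ once we show that

$$
u:=u_\Omega-u_\phi-\big[u_\Omega(\Omega)-u_\phi(\Omega)\big]\nu\ \le\ 0. \tag{19}
$$

We use the familiar device of varying $\psi$ along the complexified group. Let $X_a$ be a Hilbert–Schmidt orthonormal basis of the Hermitian $N\times N$ matrices, acting as one-body operators. The Casimir $\sum_aX_a^2$ is a positive scalar $\lambda$. For a function $v$ on $\mathcal H_n$ set

$$
(\mathcal Lv)(\psi)=\sum_a\partial_z^2\,v(e^{zX_a}\psi)\Big|_{z=0},
$$

and define $\mathcal L'$ in the same way with $\partial_{\bar z}$. If $v$ is $U(N)$ invariant, then $v(e^{zX_a}\psi)$ depends only on $\mathrm{Re}\,z$, and $\mathcal Lv=\mathcal L'v$. On the function $g\mapsto v(g\psi)$, both act as a positive multiple of the Laplacian of $U(N)\backslash GL(N,\mathbb C)$. Note that $\mathcal L\nu=\lambda\nu$.

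This gives a maximum principle. *Let $v$ be real, continuous, invariant, homogeneous of degree two, and zero on coherent states. If $(\mathcal L-\lambda)v\ge0$ as a distribution on every orbit, then $v\le0$.* Indeed, let $b=\max v/\nu$. The subsolution $v-b\nu\le0$ vanishes at some nonzero $\psi$. By the strong maximum principle it vanishes on the whole orbit of $\psi$. Rotate so that $\langle\Omega|\psi\rangle\ne0$. Then $e^{-tM}\psi$ lies in the orbit and tends to a nonzero multiple of $\Omega$. Hence $b=0$.

We apply this principle twice. Since $f$ is holomorphic in $\psi$ and $\mathcal Lf=\lambda f$, the chain rule gives

$$
(\mathcal L-\lambda)u_\phi=\lambda\nu+v_\phi,\qquad v_\phi=D\,\overline{Qf^*/f},\qquad Q=\sum_a\langle\phi|UX_a\psi\rangle^2 . \tag{20}
$$

The star denotes complex conjugation. At the zeros of $f$, Eq. (20) is justified by using $|f|^2\ln(|f|^2+\epsilon)$, whose second $f$-derivative is uniformly bounded. For $\psi\neq0$, $f$ is nonzero for almost every $U$. Thus $v_\phi$ is continuous. It is also real, invariant and homogeneous of degree two.

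The operator $\sum_aX_a\otimes X_a$ is the sum of the $n^2$ particle swaps between two copies of $\mathcal H_n$. Therefore $Q=n^2f^2$ whenever $\phi$ or $\psi$ is coherent. For coherent $\phi$ this is the mechanism behind the Fisher information identities of [14]. In particular $v_\Omega=n^2\nu$, and $v_\phi-n^2\nu$ vanishes on coherent states.

The new point is that a second application of the operator has a definite sign. Approximate $f^*/f$ by the smooth function

$$
R_\epsilon(f)=\frac{|f|^2-\epsilon\ln(1+|f|^2/\epsilon)}{f^2},\qquad |R_\epsilon|\le1,\qquad \frac{\partial R_\epsilon}{\partial f^*}=\frac{f^*}{\epsilon+|f|^2}.
$$

Since $Q$ is holomorphic,

$$
\mathcal L'\big(QR_\epsilon(f)\big)=\lambda\,\frac{Qf^{*2}}{\epsilon+|f|^2}+\frac{\epsilon|Q|^2}{(\epsilon+|f|^2)^2}.
$$

After averaging over $U$ we may replace $\mathcal L'$ by $\mathcal L$. Take real parts, drop the last term, and let $\epsilon\to0$. This gives $(\mathcal L-\lambda)v_\phi\ge0$, so the maximum principle yields $v_\phi\le n^2\nu$. By Eq. (20), $(\mathcal L-\lambda)u=n^2\nu-v_\phi\ge0$. The function $u$ meets the other hypotheses of the principle, and Eq. (19) follows.

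The same principle applies to $D^{-1}\sum_ku_{|k\rangle}-\nu\ln\nu+S_0\nu$. With Eq. (8), it shows that the inequality (3) holds at a given $(n,N)$ provided that all unit vectors satisfy

$$
\frac1D\sum_kv_{|k\rangle}(\psi)\ \ge\ \sum_a\langle\psi|X_a|\psi\rangle^2 . \tag{21}
$$

This settles spin one. In Cartesian components we may take $\psi=(\alpha,i\beta,0)$ with $\alpha\ge\beta\ge0$. For the middle outcome $Q=4f^2-2(\alpha^2-\beta^2)$ and $\overline{f^*/f}=(\alpha-\beta)/(\alpha+\beta)$. So Eq. (21) reads $2+4\alpha\beta\ge2+8\alpha^2\beta^2$, which is true. For every other spin, Eq. (6) gives the inequality (3) up to an additive error of at most $\ln(\pi/\sqrt{2e})<0.3$ (see appendix).

**Summary:** For a fixed number of modes and sufficiently many bosons, the minimum uncertainty entropy is exactly $S_0(n,N)$, and only coherent states attain it. In particular this is a sharp, rotation-invariant entropic uncertainty relation for all but finitely many spins. By Eq. (5) it strengthens the Wehrl entropy bound in that range. The threshold $n_0$ comes from compactness and is not explicit. We conjecture that the inequality (3) holds for all $n$ and $N$, but we have not proved this. A proof of Eq. (21) would suffice.

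**Appendix:** We first derive Eq. (9) and property 1. Fix $y$, and fix $U$ with all $t_a>0$. For $\zeta\in\mathbb C^d$ we have, in multi-index notation,

$$
(1,\zeta/\sqrt n)^{\otimes n}=\sum_{|\ell|\le n}\Big[\frac{n!}{(n-|\ell|)!\,n^{|\ell|}}\Big]^{1/2}\frac{\zeta^\ell}{\sqrt{\ell!}}\,|\ell\rangle .
$$

The image of this vector under $\Phi_n$ is $\Phi_n\Omega$ times

$$
\prod_{a=0}^d\Big(1+\frac{v_a}{\sqrt{nt_a}}\Big)^{k_a},\qquad v_a=\frac{|U_{a0}|}{U_{a0}}\sum_{b\ge1}U_{ab}\zeta_b .
$$

Put $y_0=-\sum_{a\ge1}y_a$ and $\xi_a=y_a/\sqrt{t_a}$. Both $v$ and $\xi$ are orthogonal to the real vector $(\sqrt{t_a})$. The product therefore tends to $\exp(\xi\cdot v-v\cdot v/2)$, locally uniformly in $\zeta$.

Choose, measurably in $t$, a real orthonormal basis of the complement of $(\sqrt{t_a})$. Let $x$ and $V\zeta$ be the coordinates of $\xi$ and $v$. Then $V$ is unitary. Given $t$ it is Haar distributed, by right invariance under $1\oplus U(d)$. The matrix $\Sigma_{ab}=t_a\delta_{ab}-t_at_b$, for $1\le a,b\le d$, satisfies $|x|^2=y\cdot\Sigma^{-1}y$ and $\det\Sigma=\kappa^{-2}$. Hence $dx=\kappa\,dy$. Stirling's formula gives $|\Phi_n\Omega|^2\to\kappa(2\pi)^{-d/2}e^{-|x|^2/2}$.

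The limit is thus $\sqrt\kappa$ times the wavefunction of $\hat Ve^{\zeta\cdot a^\dagger}\Omega$. Comparing Taylor coefficients, $\Phi_n|\ell\rangle\to\Phi_\infty|\ell\rangle$ almost everywhere. The norms agree, so the convergence holds in $L^2$. Since the $\Phi_n$ are contractions, property 1 follows.

Next we diagonalize $T=\overline{\sum_k(U^\dagger|k\rangle\langle k|U)^{\otimes2}}$. For a matrix $W$ let $\Theta_W=\sum_kW|k\rangle\otimes|k\rangle$. Then $(U\otimes U)\Theta_1=\Theta_{UU^{\mathsf T}}$. Averaging first over diagonal unitaries shows that

$$
T=\int|\Theta_W\rangle\langle\Theta_W|\,dW,
$$

where $dW$ is the law of $UU^{\mathsf T}$ on the symmetric unitary matrices. The Gram kernel $\langle\Theta_{W'}|\Theta_W\rangle$ is the part of degree $n$ in $W$ of $\det(1-WW'^\dagger)^{-1}$.

We use the following theorem of Faraut and Korányi [15]. The polynomials on symmetric $N\times N$ matrices split into inequivalent irreducible spaces, labelled by partitions $\sigma$ and dual to the $U(N)$ modules of highest weight $2\sigma$. Their Fock reproducing kernels $K_\sigma$ satisfy

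$$
\det(1-WW'^\dagger)^{-\alpha}=\sum_\sigma[\alpha]_\sigma K_\sigma(W,W'),\qquad [\alpha]_\sigma=\prod_i\big(\alpha-\tfrac{i-1}2\big)_{\sigma_i},
$$

and $[\frac{N+1}2]_\sigma K_\sigma$ is the kernel of the orthogonal projection on that space in $L^2(dW)$.

The nonzero eigenvalues of $T$ are those of its Gram operator, namely $[1]_\sigma/[\frac{N+1}2]_\sigma$ with $|\sigma|=n$. They vanish unless $\sigma=(n-r,r)$. Therefore

$$
T=\sum_{0\le r\le n/2}\tau_rP_r,\qquad \tau_r=\frac{(n-r)!\,(1/2)_r}{(1+d/2)_{n-r}\,(N/2)_r},\qquad
\frac{\tau_{r+1}}{\tau_r}=\frac{1+d/(2n-2r)}{1+d/(2r+1)}<1, \tag{22}
$$

where $P_r$ projects on the component of highest weight $(2n-2r,2r)$. The square of a coherent state lies in the range of $P_0$, so Eq. (6) follows. Since $n^{d/2}\tau_0\to\Gamma(1+d/2)$, we also obtain the first half of property 2, with $B=\sup_nn^{d/2}\tau_0$.

For the second half, note that $\int|W_{00}|^{2n}dW=\tau_0$ for every $n$. These moments show that $|W_{00}|^2$ has the law $\mathrm{Beta}(1,d/2)$. The form

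$$
\langle\chi\otimes\Omega|T|\chi\otimes\Omega\rangle=\int|\langle\chi|W\Omega\rangle|^2\,dW
$$

is $U(d)$ invariant, and hence is a function of $M$. In the state $W\Omega$, the number $M$ is binomial with parameter $1-|W_{00}|^2$. The trace of the form on the eigenspace $M=m$ is therefore $\tau_0(d/2)_m/m!$. That eigenspace has dimension $(d)_m/m!$, so $c_m=(d/2)_m/(d)_m\to0$. Fatou's lemma extends both bounds to $n=\infty$.

For property 3, observe that $\tau_R/\tau_0\to(1/2)_R/(N/2)_R$ as $n\to\infty$, and that this limit is arbitrarily small for large $R$. By Eq. (22), the hypothesis forces $\sum_{r<R}\|P_r(\psi_n\otimes\psi_n)\|^2$ to stay away from zero for some fixed $R$. The highest weight vector in the range of $P_r$ lies in the range of $\Pi_{2r}\otimes\Pi_{2r}$. Two applications of Schur orthogonality give

$$
\|P_r(\psi\otimes\psi)\|^2\le \mathrm{tr}P_r\;\overline{\|\Pi_{2r}U\psi\|^4}\le\frac{\mathrm{tr}P_r\;\mathrm{tr}\,\Pi_{2r}}{D}\,\max_U\|\Pi_{2r}U\psi\|^2 .
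$$

By Pieri's rule, $\mathrm{tr}P_r\le\dim\mathcal H_{2n}\dim\mathcal H_{2r}\le2^dD\dim\mathcal H_{2r}$. So $\|\Pi_{2R}U_n\psi_n\|$ stays away from zero for suitable $U_n$. Since $\Pi_{2R}$ has finite rank, property 3 follows.

For property 4, the outcome law of $\Omega$ is multinomial. Its logarithm is $\ln(n!/\prod_ak_a!)+\sum_ak_a\ln t_a$. In any state $\overline{p_k}=1/D$, which fixes the mean of the first term. In a state with $M=m$, the mean of $k_a$ given $t_a$ is $(n-m)t_a+m(1-t_a)/d$. Since $t_a$ has the law $\mathrm{Beta}(1,d)$,

$$
N\,\overline{t_a\ln t_a}=-\sum_{r=2}^N\frac1r,\qquad \frac Nd\,\overline{(1-t_a)\ln t_a}=-1-\sum_{r=2}^N\frac1r .
$$

This proves Eq. (2) and the identity in property 4 for finite $n$. For $n=\infty$ the identity follows from $\langle|x|^2\rangle=2m+d$. At fixed $U$, the density $|\Phi_n\Omega|^2$ has covariance $\Sigma+1/(12n)$. The Gaussian bound on entropy and monotone convergence give

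$$
C_n\ge-\tfrac12\,\overline{\ln\det\big[2\pi e\,(\Sigma+1/(12n))\big]}\ \longrightarrow\ C_\infty .
$$

Finally let $N=2$. Jensen's inequality and Eq. (6) give $S[\psi]\ge S_0(n,2)-\delta_n$, where $\delta_n=S_0(n,2)+\ln\tau_0$. Equation (8) extends this to mixtures. From Eq. (2),

$$
S_0(n,2)-S_0(n-1,2)=\frac12+\frac2{n+1}\sum_{k=1}^n\frac kn\ln\frac kn\ \ge\ \frac1{2n}.
$$

The inequality holds because the trapezoidal sum for the concave function $-x\ln x$ falls short of its integral $1/4$ by at least $1/(4n^2)$, the deficit on the first interval. The corresponding increment of $\ln\tau_0$ is $-\ln(1+1/(2n))$, so $\delta_n$ increases. Since $C_n\to C_\infty$ and $\overline{\ln\kappa}=1$, we have $S_0(n,2)=\frac12\ln(2\pi n/e)+o(1)$. Hence $\delta_n\le\lim\delta_n=\ln(\pi/\sqrt{2e})$.
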